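# Optimal Bayesian Optimization with Finitely Many Features: The Leading Constant and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal policy in Bayesian optimization is known only in a few specially structured problems. We determine its regret to first order in the budget for every Gaussian linear model with finitely many features. The noise is Gaussian, the priced queries come from any compact spanning set, and the terminal reward is any convex, non-affine function of the posterior mean with polynomial growth. This covers simple regret over an arbitrary compact feature set, with no smoothness or gap condition.

For a fixed problem and budget $B\to\infty$, the optimal Bayes regret is $(C+o(1))/B$. The constant $C$ is the integral of a classical design criterion against the Hessian measure of the reward. Two batches attain it, and a one-step acquisition function comes within any prescribed factor greater than one. The knowledge gradient, in contrast, can converge more slowly than every power of $B$.

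We also identify the rewards in this class for which adaptivity never has value: the quadratics and, up to an affine term, the functions of one linear functional. For simple regret with $n$ features, a feature set not contained in a line, and equally priced queries on the unit sphere, adaptivity strictly helps at every nondegenerate Gaussian prior and every horizon above $n$.

## 1 Introduction

Bayesian optimization is a sequential decision problem whose Bellman equation can rarely be solved (Garnett, 2023). This leaves three basic questions open in most models. How well does the optimal policy do? How much of that performance comes from reacting to data? Can an acquisition function match it?

Anonymous (2027) solves one instance. The unknown function is linear in the stereographic projection of its input, and queries are priced. The terminal score is constructed so that, in a stated regime, it is a quadratic form in the posterior mean. The optimal policy is then a fixed water-filling design. That paper suggests that adaptivity regains its value once the reward is not quadratic. The usual score, which is the function value at the recommended point, is not quadratic.

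We remove the restrictions on the features, the prices and the score. We keep the Gaussian linear model in a fixed dimension $n$ and allow any convex, non-affine reward $g$ of polynomial growth.

The second derivative of such a reward is a matrix-valued measure. Smooth peaks of the unknown function give it a density. Ties between peaks give it mass on hypersurfaces, and irregular search spaces can give it a fractal part. All of these contribute to the regret at the same order, and one formula accounts for them. The results are as follows.

- **The optimal regret has an explicit leading constant** (Section 4.2). As $B\to\infty$, the best adaptive and non-adaptive regrets are asymptotic to $C_{\rm ad}/B$ and $C_{\rm st}/B$. The first constant averages a design criterion over the Hessian measure, and the second applies the criterion to the averaged Hessian. Two batches attain $C_{\rm ad}$.
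- **Looking one step ahead nearly suffices** (Section 4.3). An acquisition function built from the posterior average of the Hessian attains $C_{\rm ad}$ up to a factor as close to one as desired, without knowing the budget. The knowledge gradient can miss even the polynomial rate.
- **Exactly two families of rewards make adaptivity worthless** (Section 4.4). They are the quadratics and the ridge functions. With queries on the sphere, every other reward has $C_{\rm st}>C_{\rm ad}$ at every Gaussian prior.
- **For simple regret, the advantage is already present at finite horizons** (Section 4.4). With equally priced queries on the sphere and a feature set not contained in a line, no fixed design is optimal at any horizon $T>n$.

## 2 Related Work

**Problems with a non-adaptive optimum.** Adaptivity is known not to help in estimating linear quantities under Gaussian priors (Wasilkowski & Woźniakowski, 1984; Kadane et al., 1988). The quadratic reward of Anonymous (2027) is of this kind. A second mechanism applies when a single linear functional determines the payoff (Frazier et al., 2008, for two alternatives; Liang et al., 2022). Both sufficient conditions are therefore known. Our contribution is the converse.

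**Bayesian simple regret.** For finitely many Bernoulli arms, Komiyama et al. (2024) trace the $1/T$ Bayes regret to near-ties and prove bounds that match up to a constant factor. Kato (2025) gives a two-stage rule with matching constants for finitely many separately sampled arms. These are the closest precedents for Theorem 3, which allows arbitrary compact action and query sets and arbitrary convex rewards. Maiti et al. (2026) study adaptivity in linear models through the sample complexity of $\varepsilon$-best-arm identification.

**Experimental design.** For smooth losses, designing for a preliminary estimate is classical (Chernoff, 1953; Chaloner & Verdinelli, 1995). The smooth case of our formula is what that theory predicts. Our acquisition function uses the greedy design idea of Wynn (1970), and its analysis uses design stability in the sense of Lai & Wei (1982). The comparison $C_{\rm st}\le nC_{\rm ad}$ rests on the optimality condition of Kiefer & Wolfowitz (1960).

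**Acquisition functions.** The knowledge gradient (Frazier et al., 2008) was studied with queries on the sphere by Defourny et al. (2015). Frazier & Powell (2010) observed that it undervalues measurements that are useful only in bulk, and Proposition 6 exploits this effect. Doumont et al. (2026) report that linear models on stereographic features are competitive in practice.

**Functionals of measures.** Our lower bound adapts the blow-up method from the calculus of variations (Fonseca & Müller, 1993). Lemma 2 is the Hessian case of a rigidity lemma that Rindler (2012) uses within that method.

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the Loewner order. The Gaussian law with mean $\mu$ and *covariance* $\Sigma$ is $\mathcal N(\mu,\Sigma)$. Its density is $\mathcal N(x;\mu,\Sigma)$, and $\varphi_u(x):=\mathcal N(x;0,uI)$. The letter $\varepsilon$ denotes a standard normal variable.

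### 3.1 Queries, prices, and the terminal reward

The parameter $z\in\mathbb R^n$ has prior $\mathcal N(\mu_0,\Sigma_0)$, with density $p$. A query $m\in\mathcal Q\subset\mathbb R^n$ costs $k(m)$ and returns $m^\top z+\sigma\varepsilon$, with independent noise. A policy may be adaptive and randomized, and it must spend at most $B$ on every run. It earns $g(\mu_{\rm end})$, where $\mu_{\rm end}$ is its final posterior mean.

**Assumption 1.**

- (A1) $\Sigma_0\succ0$ and $\sigma>0$.
- (A2) $\mathcal Q$ is compact and spans $\mathbb R^n$, and $k$ is continuous and positive.
- (A3) $g:\mathbb R^n\to\mathbb R$ is convex, is not affine, and has polynomial growth.

Equivalently, the learner ends by choosing an action $a$ with payoff $a^\top z-g^*(a)$, where $g^*$ is the convex conjugate of $g$. The *regret* of a policy is
$$\mathbb E[g(z)-g(\mu_{\rm end})].$$
Let $R_{\rm ad}(B)$ be its infimum over all policies. Let $R_2(B)$ be the infimum over policies that query in two batches, and $R_{\rm st}(B)$ the infimum over fixed, or *static*, designs.

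Ordinary Bayesian optimization of $f(\theta)=\phi(\theta)^\top z$ is the case
$$g(x)=\max_{a\in\mathcal A}a^\top x, \tag{1}$$
where $\mathcal A$ is the compact set of feature vectors. The regret is then the Bayes simple regret. Function evaluations correspond to $\mathcal Q=\mathcal A$, but the two sets may differ.

### 3.2 Bayesian updates, information, and curvature

Under any policy, the posterior after $t$ queries is $\mathcal N(\mu_t,\Sigma_t)$. With $\Lambda_t=\Sigma_t^{-1}$, a further query $m$ gives
$$\Lambda_{t+1}=\Lambda_t+\frac{mm^\top}{\sigma^2},\qquad \mu_{t+1}=\mu_t+v_t(m)\,\varepsilon,\qquad v_t(m):=\frac{\Sigma_tm}{\sqrt{\sigma^2+m^\top\Sigma_tm}}, \tag{2}$$
and $\Sigma_{t+1}=\Sigma_t-v_t(m)v_t(m)^\top$.

The information available per unit of budget, and the associated L-optimal design criterion, are
$$\mathcal M:=\operatorname{conv}\Big\{\frac{mm^\top}{\sigma^2k(m)}:m\in\mathcal Q\Big\},\qquad \Psi(H):=\inf_{M\in\mathcal M,\ M\succ0}\operatorname{tr}(HM^{-1})\quad\text{for }H\succeq0 .$$
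Fix $M_0\in\mathcal M$ and constants $c_0,c_1$ such that $I\preceq c_0M_0$ and $M\preceq c_1I$ for all $M\in\mathcal M$.

The distributional Hessian of a convex function is a positive semi-definite matrix-valued measure. We write it as
$$D^2g=H(x)\,\lambda(dx),\qquad \lambda:=\Delta g,\quad H(x)\succeq0,\quad\operatorname{tr}H(x)=1 .$$
The measure $\lambda$ records where the best action changes, and $H(x)$ records which directions of $z$ change it there. The Gaussian average of the Hessian is
$$P(\mu,\Sigma):=\int\mathcal N(x;\mu,\Sigma)\,H(x)\,\lambda(dx),\qquad P_t:=P(\mu_t,\Sigma_t).$$
It is finite and nonzero by (A3).

## 4 The Optimal Policy

Assumption 1 is in force throughout. Proofs are in Appendix B.

### 4.1 Two solvable families

Call $g$ a *ridge function* if $g(x)=\ell^\top x+\psi(a^\top x)$ for a vector $\ell$, a unit vector $a$ and a convex function $\psi$.

**Proposition 1.** *If $g$ is quadratic or a ridge function, then $R_{\rm st}(B)=R_{\rm ad}(B)$ for every $B$.*

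In both families the matrix $H(x)$ does not depend on $x$. No other convex function has this property.

**Lemma 2.** *Let $h$ be convex on $\mathbb R^n$, with $D^2h=G\,\Delta h$ for a constant matrix $G\succeq0$ of trace one. If $\operatorname{rank}G\ge2$, then $h$ is quadratic. If $\operatorname{rank}G=1$, then $h$ is a ridge function.*

### 4.2 The optimal regret

**Theorem 3 (Leading constant).** *As $B\to\infty$,*
$$B\,R_{\rm ad}(B)\to C_{\rm ad},\qquad B\,R_2(B)\to C_{\rm ad},\qquad B\,R_{\rm st}(B)\to C_{\rm st},$$
*where*
$$C_{\rm ad}=\frac12\int\Psi\big(H(x)\big)\,p(x)\,\lambda(dx),\qquad C_{\rm st}=\frac12\,\Psi\Big(\int H(x)\,p(x)\,\lambda(dx)\Big). \tag{3}$$
*Moreover, $0<C_{\rm ad}\le C_{\rm st}\le nC_{\rm ad}<\infty$.*

The two-batch policy spends $o(B)$ to locate $z$ and then computes the averaged Hessian $P_t$. It spends almost all of the remaining budget on the design for the *quadratic* reward with that Hessian. A quadratic design problem of the kind studied by Anonymous (2027) is thus the second stage of a first-order optimal policy for every reward.

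The lower bound is the harder half. The reward need not have a second-order expansion at the points that matter. An adaptive policy can also steer its posterior mean on the scale $B^{-1/2}$, at which those singularities are visible. We show that magnified copies of $g$ are on average close to having constant $H$. By Lemma 2 they are then close to one of the two solvable families, where steering gains nothing.

The formula also holds for many non-Gaussian priors.

**Corollary 4 (Other priors).** *Let $\tilde p$ be a continuous probability density with $c\gamma\le\tilde p\le Cp$ for some Gaussian density $\gamma$ and constants $c,C>0$. Under the prior $\tilde p$, the optimal regret is asymptotic to $\frac1{2B}\int\Psi(H)\,\tilde p\,d\lambda$. This is attained by the two-batch policy and final action computed for $p$.*

### 4.3 A one-step acquisition function

Fix $\eta>0$. The *posterior-curvature rule* chooses each query to maximize
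$$\alpha_t(m):=\frac{v_t(m)^\top W_t\,v_t(m)}{k(m)},\qquad W_t:=\frac{P_t}{\operatorname{tr}P_t}+\eta I . \tag{4}$$
It stops when the chosen query is unaffordable and makes no other use of $B$.

Gaussian integration by parts gives $P_t=\mathbb E_t[\nabla g(z)(z-\mu_t)^\top]\Lambda_t$, where $\mathbb E_t$ is posterior expectation. For the reward (1), $\nabla g(z)$ is the feature vector of the maximizer of $f$. So $P_t$ is an average over Thompson samples and their maximizers.

**Theorem 5.** *The regret $R_\eta(B)$ of the rule (4) satisfies*
$$\limsup_{B\to\infty}\frac{R_\eta(B)}{R_{\rm ad}(B)}\le\big(1+\sqrt{\eta\,n\,c_0c_1}\big)^2 .$$

The knowledge gradient instead maximizes $\mathbb E\,g(\mu_t+v_t(m)\varepsilon)$. It weighs curvature on the scale of a single update, whereas (4) weighs it on the scale of the whole posterior. The difference can change the rate.

**Proposition 6.** *Let $n=3$ and $\mathcal Q=\mathcal A=\{(\cos\theta,\sin\theta,0):\theta\in\mathbb R\}\cup\{e_3\}$. Take the reward (1), $k\equiv1$, $\sigma=1$ and the prior $\mathcal N(4e_1,I)$. There is a constant $C$ such that, for all large $T$, the regret of the knowledge gradient after $T$ queries is at least $\exp(-C\sqrt{\log T})$.*

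By Theorem 3, the optimal regret in this example is of order $1/T$.

### 4.4 When adaptivity has no value

By *spherical queries* we mean $\mathcal Q=\mathbb S^{n-1}$ with the price $k(m)=\kappa+(c^\top m)^2$ of Anonymous (2027). Here $\kappa>0$, and $c\in\mathbb R^n$ may be zero. Put $D:=\kappa I+cc^\top$. Then $\mathcal M=\{M\succeq0:\sigma^2\operatorname{tr}(DM)=1\}$, and Cauchy–Schwarz gives
$$\Psi(H)=\sigma^2\Big(\operatorname{tr}\big[(D^{1/2}HD^{1/2})^{1/2}\big]\Big)^2 . \tag{5}$$

**Theorem 7 (Classification).** *For a reward satisfying (A3), the following are equivalent.*

1. *A static design is optimal for every query set, price, noise level, Gaussian prior and budget.*
2. *For at least one instance with spherical queries, $R_{\rm st}(B)/R_{\rm ad}(B)\to1$.*
3. *$g$ is quadratic or a ridge function.*

For simple regret we can say more, without taking a limit.

**Theorem 8 (Every prior and every horizon above $n$).** *Let $g$ be given by (1), with $\mathcal A$ compact and not contained in an affine line. Let $\mathcal Q=\mathbb S^{n-1}$ and $k\equiv1$. Then $R_{\rm ad}(T)<R_{\rm st}(T)$ for every integer $T>n$, every nondegenerate Gaussian prior and every $\sigma>0$.*

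The proof uses the realizability lemma of Anonymous (2027). A design of rank at least two can be rewritten so that its last query is any member of an open set. If the design were optimal, each of those queries would have to be best for every outcome of the earlier ones. This forces $g$ to be affine on the reachable posterior means. Designs of rank one need a separate argument.

The condition $T>n$ cannot be replaced by $T\ge n$. Take $n=T=2$, $g(x)=\|x\|$ and the prior $\mathcal N(0,I)$. By symmetry the first query may be taken to be $e_1$. Averaging over $\pm\varepsilon$ and using concavity of the square root gives
$$\mathbb E\|\mu_1+v\varepsilon\|\le\mathbb E\big(\|\mu_1\|^2+\|v\|^2\varepsilon^2\big)^{1/2}.$$
The query $e_2$ gives equality and also maximizes $\|v_1(m)\|$. Hence the static design $(e_1,e_2)$ is optimal.

## 5 Examples

**Stereographic functions with the usual score.** Here $n\ge2$, $g(x)=\|x\|$, and $D^2g=\|x\|^{-1}(I-xx^\top/\|x\|^2)\,dx$. Equations (3) and (5) give both constants for every prior and every expensive direction $c$, with no commuting assumption. For $c=0$,
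$$C_{\rm ad}=\tfrac12\kappa\sigma^2(n-1)^2\,\mathbb E\|z\|^{-1}.$$
If the prior is also centred and isotropic, then $C_{\rm st}/C_{\rm ad}=n/(n-1)$.

**A Gaussian process on a finite domain.** Take $\mathcal Q=\mathcal A=\{e_1,\dots,e_n\}$, prices $k_i$, and any nonsingular covariance. Let $\rho_{ij}$ be the density of $z_i-z_j$ at zero, multiplied by the probability that $i$ and $j$ are maximal given $z_i=z_j$. The Hessian is carried by these ties, in the direction $(e_i-e_j)(e_i-e_j)^\top$. Therefore
$$C_{\rm ad}=\frac{\sigma^2}2\sum_{i<j}\big(\sqrt{k_i}+\sqrt{k_j}\big)^2\rho_{ij},\qquad C_{\rm st}=\frac{\sigma^2}2\Big(\sum_i\Big(k_i\sum_{j\ne i}\rho_{ij}\Big)^{1/2}\Big)^2 .$$

**Polytopes.** Take unit-price spherical queries, the prior $\mathcal N(0,I)$, and a polytope $\mathcal A$. Then $H$ has rank one $\lambda$-almost everywhere, and $\int p\,d\lambda=\mathbb E[z^\top\nabla g(z)]=\mathbb E\,g(z)$. So $C_{\rm ad}$ is $\sigma^2/2$ times the Gaussian width of $\mathcal A$. For the cube, the averaged Hessian is a multiple of $I$, which gives $C_{\rm st}=nC_{\rm ad}$. The factor $n$ in Theorem 3 is therefore sharp.

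## 6 Discussion

**Why the general problem is solvable.** The two exactly solvable families are the local models of every convex reward. To first order, adaptivity serves only to find out which local model applies. This is why one round of feedback suffices, and why its value is the Jensen gap in (3).

**Limitations.** Theorems 3 and 5 concern a fixed problem as $B\to\infty$, and they give no rate for the remainder. The convergence cannot be uniform over action sets. For $n\ge3$, polytopes approaching the ball have constants approaching $1/(n-1)$ times that of the ball. Kernels with infinitely many features are not covered. Theorem 5 needs $\eta>0$ and exact evaluation of (4). Theorem 8 is proved only for equally priced queries on the whole sphere.

## A Facts Used in the Proofs

**The design criterion.** As an infimum of positive linear functionals, $\Psi$ is monotone and positively homogeneous, and $\Psi(\int H)\ge\int\Psi(H)$. Also $c_1^{-1}\operatorname{tr}H\le\Psi(H)\le c_0\operatorname{tr}H$.

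Mixing two designs with weights $\theta$ and $1-\theta$ gives $\Psi(H+H')\le\Psi(H)/\theta+\Psi(H')/(1-\theta)$. Optimizing over $\theta$,
$$\sqrt{\Psi(H+H')}\le\sqrt{\Psi(H)}+\sqrt{\Psi(H')}. \tag{6}$$
Since $H\preceq H'+\|H-H'\|I$, it follows that $\Psi$ is continuous.

If $0\prec\Lambda\preceq aI+bM$ with $a>0$, $b\ge0$ and $M\in\mathcal M$, then
$$\operatorname{tr}(H\Lambda^{-1})\ge\frac{\Psi(H)}{b+c_0a}. \tag{7}$$
Indeed, $\Lambda\preceq ac_0M_0+bM$, which is $b+c_0a$ times a positive definite element of $\mathcal M$.

**The heat identity.** For $S\succeq0$ and $S'\succ0$, differentiating the Gaussian density in $u$ and integrating by parts gives
$$\mathbb E\,g\big(\mathcal N(\mu,S+S')\big)-\mathbb E\,g\big(\mathcal N(\mu,S)\big)=\frac12\int_0^1\operatorname{tr}\big(S'P(\mu,S+uS')\big)\,du . \tag{8}$$
Testing $\Delta g$ against a cutoff function shows that the $\lambda$-mass of a ball grows polynomially in its radius. This justifies the integration by parts and makes $P$ continuous. When $S+S'\preceq I$, the same argument works for convex functions of size $O(e^{\|x\|^2/3})$.

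**A change of prior.** Let $\mathbb P_x$ be the law of a policy's data when $z=x$. Let $p_t$ be the Gaussian posterior density at a bounded stopping time $t$. By Bayes' rule, for every $x$, the law $\mathbb P_x$ has density $p_t(x)/p(x)$ with respect to the marginal law of the data.

Put $w:=\int p\,d\lambda$. Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to running the same policy with $z$ drawn from $p\lambda/w$. Under $\tilde{\mathbb P}$, the symbols $\mu_t,\Sigma_t,P_t$ denote the same functions of the data as before. For $F\ge0$,
$$\mathbb E\int F(\text{data},x)\,p_t(x)\,\lambda(dx)=w\,\tilde{\mathbb E}\,F(\text{data},z). \tag{9}$$
The posterior under $\tilde{\mathbb P}$ is proportional to $p_t\lambda$, so
$$P_t/\operatorname{tr}P_t=\tilde{\mathbb E}\,[H(z)\mid\text{data up to }t]. \tag{10}$$

**Approximation.** In $L^1(p\lambda)$, the field $H$ is a limit of continuous fields $G$ with $G(x)\succeq0$ and $\operatorname{tr}G(x)=1$. To see this, approximate each entry by a continuous function and project onto that convex set of matrices.

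**Realizability.** A positive semi-definite matrix with integer trace $N$ and rank at most $N$ is a sum of $N$ outer products of unit vectors. This consequence of the Schur–Horn theorem is Lemma 3 of Anonymous (2027).

## B Proofs

### B.1 Proof of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Every realized query sequence is an affordable static design. The affordable static designs form a finite union of compact sets.

If $g$ is quadratic with Hessian $A$, every policy has regret $\frac12\mathbb E\operatorname{tr}(A\Sigma_{\rm end})$. A static design that minimizes this trace is optimal.

Now let $g$ be a ridge function, and suppose that $a^\top\Sigma_{\rm end}a\ge\nu\ge0$ on every run. Put $U(x,s):=\mathbb E\,\psi(x+\sqrt s\,\varepsilon)\ge\psi(x)$. By (2), the increment of $a^\top\mu_t$ is conditionally Gaussian, with variance equal to the decrease in $a^\top\Sigma_ta$. Hence $U(a^\top\mu_t,\,a^\top\Sigma_ta-\nu)$ is a martingale, and
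$$\mathbb E\,\psi(a^\top\mu_{\rm end})\le U\big(a^\top\mu_0,\ a^\top\Sigma_0a-\nu\big). \tag{11}$$
Take $\nu$ to be the least value of $a^\top\Sigma_{\rm end}a$ over static designs. A minimizing design gives equality in (11). ∎

The same proof gives (11) for $\psi(x)=O(e^{x^2/3})$ when $\Sigma_0=I$.

*Proof of Lemma 2.* After a linear change of variables, $D^2h=\operatorname{diag}(I_r,0)\,\lambda'$ for a measure $\lambda'$, where $r=\operatorname{rank}G$.

Suppose $r\ge2$. For each $j$, choose $i\le r$ with $i\ne j$. As distributions, $\partial_j\lambda'=\partial_i(\partial_i\partial_jh)=0$. So the Hessian is constant and $h$ is quadratic.

Suppose $r=1$. For $j\ge2$ the gradient of $\partial_jh$ vanishes. So $h$ is a linear function plus a function of $x_1$. ∎

### B.2 A local lower bound

Fix $b>0$. Consider the problems with prior $\mathcal N(0,I)$, the given $\mathcal Q$ and $k$, noise level $\sigma/s$, and budget $b/s^2$, for $s>0$. In each of them, the final precision is at most $I+bM$ for some $M\in\mathcal M$. Let $\rho(h)$ be the infimum of the regret for the reward $h$, over all $s$ and all policies. Set
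$$\delta:=\frac{c_0}{b+c_0},\qquad\omega_b(y):=\min_{1-\delta\le u\le1}\varphi_u(y).$$
For a convex $h$ with $D^2h=H_h\lambda_h$, define
$$L(h):=\frac{\Psi\big(\int\omega_bH_h\,d\lambda_h\big)}{2(b+c_0)},\qquad\operatorname{mass}(h):=\int\varphi_2\,d\lambda_h,$$
$$\operatorname{osc}(h):=\min_{G\succeq0,\ \operatorname{tr}G=1}\int\|H_h-G\|\,\varphi_2\,d\lambda_h .$$
These three functionals and $\rho$ are positively homogeneous. None of them changes when an affine function is added to $h$.

**Lemma 9.** *For every $\zeta>0$ there is a finite $K$ such that every convex $h$ of polynomial growth satisfies*
$$\rho(h)\ge L(h)-\zeta\operatorname{mass}(h)-K\operatorname{osc}(h).$$

*Proof. Step 1 (the two families).* We first show that $\rho(h)\ge L(h)$ when $h$ is quadratic, or is a ridge function of size $O(e^{\|y\|^2/3})$.

For a quadratic with Hessian $A$, inequality (7) gives $\rho(h)\ge\Psi(A)/(2(b+c_0))$. This is at least $L(h)$ because $\int\omega_b\le1$.

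For a ridge function, $H_h=aa^\top$. By (7), inequality (11) applies with $\nu=\Psi(aa^\top)/(b+c_0)\le\delta$. Combining it with (8),
$$\rho(h)\ge\int h\varphi_1-\int h\varphi_{1-\nu}=\frac12\int_{1-\nu}^1\int\varphi_u\,d\lambda_h\,du\ge\frac\nu2\int\omega_b\,d\lambda_h=L(h).$$

*Step 2 (compactness).* Suppose that $h_j$ violates the lemma with $K=j$, for $j=1,2,\dots$. No $h_j$ is affine, so we may normalize to $\operatorname{mass}(h_j)=1$ and $h_j\ge h_j(0)=0$. Since $\rho\ge0$ and $L(h_j)$ is bounded, $\operatorname{osc}(h_j)\to0$.

Convexity gives $h_j(y)\le y^\top\nabla h_j(y)$ almost everywhere. Gaussian integration by parts then gives $\int h_j\varphi_2\le2$. Also, $h_j(y)$ is at most the average of $h_j$ over the unit ball around $y$. Therefore
$$0\le h_j(y)\le C_n\,e^{(\|y\|+1)^2/4}.$$
A locally bounded sequence of convex functions has a locally uniformly convergent subsequence. Pass to one, with limit $h$. By the last display,
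$$d_j:=\sup_y|h_j(y)-h(y)|\,e^{-\|y\|^2/3}\to0 .$$
Passing to a further subsequence, the minimizers $G_j$ in $\operatorname{osc}(h_j)$ converge to some $G$. Since $D^2h_j-G_j\Delta h_j\to0$ as distributions, $D^2h=G\Delta h$. Lemma 2 and Step 1 now give $\rho(h)\ge L(h)$.

*Step 3 (passing to the limit).* For every policy, Jensen's inequality gives $\mathbb E\,e^{\|\mu_{\rm end}\|^2/3}\le\mathbb E\,e^{\|z\|^2/3}=3^{n/2}$. Hence $|\rho(h_j)-\rho(h)|\le2\cdot3^{n/2}d_j\to0$.

The measures $\varphi_2D^2h_j$ have bounded mass and converge vaguely to $\varphi_2D^2h$. The function $\omega_b/\varphi_2$ is continuous and vanishes at infinity. Since $\Psi$ is continuous, $L(h_j)\to L(h)$.

It follows that $\rho(h)\le L(h)-\zeta$, which contradicts Step 2. ∎

### B.3 Proof of Theorem 3

*Step 1 (lower bound for all policies).* Fix $b$ and $\zeta$, and put $s^2=b/B$. For large $B$ we can write $z=X+sZ$, with independent $Z\sim\mathcal N(0,I)$ and $X\sim\mathcal N(\mu_0,\Sigma_0-s^2I)$. Let $q_s$ be the density of $X$.

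By Jensen's inequality, revealing $X$ at the end can only reduce the regret. Given $X$, a response is equivalent to $m^\top Z+(\sigma/s)\varepsilon$. The policy is therefore one of those considered in Appendix B.2, with reward $h_X(y):=g(X+sy)$. Lemma 9 gives
$$R_{\rm ad}(B)\ge\mathbb E\big[L(h_X)-\zeta\operatorname{mass}(h_X)-K\operatorname{osc}(h_X)\big]. \tag{12}$$

Note that $H_{h_X}(y)=H(X+sy)$. Let $0\le f\le C\varphi_2$, and let $F$ be bounded, measurable, and continuous in its first argument. A change of variables gives
$$s^{-2}\,\mathbb E\int f(y)F(X,X+sy)\,\lambda_{h_X}(dy)=\int\!\!\int f(y)\,q_s(x-sy)\,F(x-sy,x)\,dy\,\lambda(dx).$$
The inner integral is bounded by a multiple of $\mathcal N(x;\mu_0,\Sigma_0+s^2I)$. By dominated convergence, as $s\to0$ the right side tends to
$$\Big(\int f\Big)\int F(x,x)\,p(x)\,\lambda(dx).$$
We apply this limit three times.

- With $f=\varphi_2$ and $F=1$, it gives $s^{-2}\,\mathbb E\operatorname{mass}(h_X)\to w$.
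- With $f=\varphi_2$ and $F(x',x)=\|H(x)-G(x')\|$, for a continuous field $G$ as in Appendix A, it gives $\limsup s^{-2}\,\mathbb E\operatorname{osc}(h_X)\le\int\|H-G\|\,p\,d\lambda$. The right side can be made arbitrarily small, so $\mathbb E\operatorname{osc}(h_X)=o(s^2)$.
- With $f=\omega_b$ and $F(x',x)=\Psi(H(x))$, and using $\Psi(\int H)\ge\int\Psi(H)$, it gives $\liminf s^{-2}\,\mathbb E\,L(h_X)\ge C_{\rm ad}\int\omega_b/(b+c_0)$.

Multiplying (12) by $B=b/s^2$,
$$\liminf_{B\to\infty}B\,R_{\rm ad}(B)\ge\frac b{b+c_0}\Big(\int\omega_b\Big)C_{\rm ad}-b\zeta w .$$
Let $\zeta\to0$ and then $b\to\infty$. Since $\int\omega_b\to1$, the lower limit is at least $C_{\rm ad}$.

*Step 2 (two batches).* Fix $n$ linearly independent queries. The first batch repeats each of them $\lfloor B^{1/3}\rfloor$ times. Call the resulting posterior $\mathcal N(\mu',\Sigma')$, and put $P':=P(\mu',\Sigma')$.

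Choose a positive definite $M\in\mathcal M$ with $\operatorname{tr}(P'M^{-1})\le(1+1/B)\Psi(P')$. Choosing it from a countable dense set makes the choice measurable. By Carathéodory's theorem,
$$M=\sum_i\theta_i\,\frac{m_im_i^\top}{\sigma^2k(m_i)}$$
is a convex combination of at most $n^2+1$ terms.

The second batch repeats each $m_i$ exactly $\lceil B'\theta_i/k(m_i)\rceil$ times. It also repeats each of the $n$ fixed queries $\lfloor B^{2/3}\rfloor$ times. Both batches are affordable for a suitable $B'=B-O(B^{2/3})$. The final covariance satisfies $\Sigma_{\rm end}\preceq(B'M)^{-1}$ and $\Sigma_{\rm end}\preceq\tau\Sigma'$, with a deterministic $\tau=O(B^{-1/3})$.

Given the first batch, $\mu_{\rm end}\sim\mathcal N(\mu',\Sigma'-\Sigma_{\rm end})$. For $u\in[0,1]$,
$$\mathcal N(x;\mu',\Sigma'-u\Sigma_{\rm end})\le(1-\tau)^{-n/2}\,\mathcal N(x;\mu',\Sigma').$$
By (8), the conditional regret is at most $\frac12(1-\tau)^{-n/2}\operatorname{tr}(\Sigma_{\rm end}P')$. Hence
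$$B\,R_2(B)\le\big(\tfrac12+o(1)\big)\,\mathbb E\,\Psi(P'). \tag{13}$$

By (9) and (10), $\mathbb E\,\Psi(P')=w\,\tilde{\mathbb E}\,\Psi(\bar H)$, where $\bar H:=\tilde{\mathbb E}[H(z)\mid\text{first batch}]$. Under $\tilde{\mathbb P}$ we have $\mu'\to z$ in probability. For any continuous field $G$ as above, it follows that
$$\tilde{\mathbb E}\|\bar H-H(z)\|\le2\,\tilde{\mathbb E}\|H(z)-G(\mu')\|\to2\,\tilde{\mathbb E}\|H(z)-G(z)\|.$$
Thus $\bar H\to H(z)$ in $L^1$. Since $\Psi$ is continuous and bounded on matrices of trace one, the right side of (13) tends to $C_{\rm ad}$. Together with Step 1, this proves the first two limits.

*Step 3 (static designs).* Omit the first batch in Step 2. Then $P'=P_0$, and the argument for (13) gives $\limsup B\,R_{\rm st}(B)\le C_{\rm st}$.

Conversely, take any static design and append $\lfloor\sqrt B\rfloor$ copies of each of the $n$ fixed queries. This cannot increase the regret, and it makes $\Sigma_{\rm end}\to0$ uniformly over designs. By (8) and (7), the regret is at least
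$$\frac1{2\,(B+O(\sqrt B))}\int_0^1\Psi\big(P(\mu_0,\Sigma_0-u\Sigma_{\rm end})\big)\,du=\frac{C_{\rm st}+o(1)}B .$$

*Step 4 (comparing the constants).* The bounds on $\Psi$ and $0<w<\infty$ give $0<C_{\rm ad}\le C_{\rm st}<\infty$.

Let $M_\star$ maximize $\log\det$ on $\mathcal M$. First-order optimality gives $\operatorname{tr}(M_\star^{-1}M)\le n$ for all $M\in\mathcal M$, and hence $M\preceq nM_\star$. So $\operatorname{tr}(HM_\star^{-1})\le n\Psi(H)$. Integrating against $p\lambda$ gives $C_{\rm st}\le nC_{\rm ad}$. ∎

### B.4 Proof of Corollary 4

Take any family of policies indexed by $B$, with final actions $a$. Put
$$r_B(x):=\mathbb E_x[g(x)-a^\top x+g^*(a)]\ge0,\qquad\mathcal C(q):=\tfrac12\int\Psi(H)\,q\,d\lambda .$$
For every Gaussian density $q$, Theorem 3 gives
$$\liminf_{B\to\infty}B\int r_B(x)\,q(x)\,dx\ge\mathcal C(q). \tag{14}$$
By Fatou's lemma, (14) also holds for nonnegative mixtures of Gaussian densities.

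Now let $q$ be continuous and bounded below by a positive multiple of a Gaussian density. Let $0\le\chi\le1$ be continuous with compact support, and let $\zeta\in(0,1)$. For all small $u$,
$$(1-\zeta)\,(\chi q)*\varphi_u\le q .$$
This holds on a large ball by uniform convergence and positivity of $q$. It holds outside that ball by comparison of Gaussian tails. Apply (14) to the left side, and let $u\to0$, $\chi\uparrow1$ and $\zeta\to0$. This proves (14) for $q$. Taking $q=\tilde p$ gives the lower bound.

For the two-batch policy built for $p$, we know that $B\int r_B\,p\to\mathcal C(p)$. Apply (14) to $q=2Cp-\tilde p\ge Cp$ and subtract. This gives $\limsup B\int r_B\,\tilde p\le\mathcal C(\tilde p)$. ∎

### B.5 Proof of Theorem 5

Run the rule indefinitely. Let $N=N(B)$ be the time at which it would stop with budget $B$. This is a bounded stopping time, and the amount spent by then is $B-O(1)$.

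*Step 1 (progress per query).* Fix $W\succ0$ and put $E_t:=\operatorname{tr}(W\Sigma_t)$. For every positive definite $M\in\mathcal M$, Cauchy–Schwarz gives
$$E_t^2\le\operatorname{tr}(M\Sigma_tW\Sigma_t)\operatorname{tr}(WM^{-1}).$$
With $\beta:=\max_{\mathcal Q}\|m\|^2/\sigma^2$, it follows that
$$\max_{m\in\mathcal Q}\frac{v_t(m)^\top Wv_t(m)}{k(m)}\ge\frac{E_t^2}{(1+\beta\|\Sigma_t\|)\,\Psi(W)} .$$
Suppose $\theta W\preceq W_t\preceq\theta^{-1}W$. Then the query $m_{t+1}$ chosen by (4) achieves at least a fraction $\theta^2$ of this maximum. Therefore
$$\frac1{E_{t+1}}-\frac1{E_t}\ge\frac{E_t-E_{t+1}}{E_t^2}\ge\frac{\theta^2\,k(m_{t+1})}{(1+\beta\|\Sigma_t\|)\,\Psi(W)} . \tag{15}$$
Take $W=I$ and $\theta=\min\{\eta,(1+\eta)^{-1}\}$, and sum over $t$. For large $B$ this gives $\operatorname{tr}\Sigma_N\le C_\eta/B$ on every run.

*Step 2 (the design stabilizes).* Under $\mathbb P_x$,
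$$\mu_N-x=\Sigma_N\big(\Lambda_0(\mu_0-x)+S_N\big),\qquad S_N:=\sigma^{-1}\sum_{t\le N}m_t\varepsilon_t ,$$
where the $\varepsilon_t$ are the observation noises. Since $\mathbb E_x\|S_N\|^2=O(B)$, we have $\mu_N\to x$ in probability. Under $\tilde{\mathbb P}$, the parameter $z$ is therefore almost surely a function of the infinite data sequence. By (10) and martingale convergence, $W_t\to H(z)+\eta I$ almost surely under $\tilde{\mathbb P}$.

For $\lambda$-almost every $x$, this convergence holds $\mathbb P_x$-almost surely. Fix such an $x$ and put $W:=H(x)+\eta I$. In (15) we may now let $\theta\to1$ as $t\to\infty$, and $\Sigma_t\to0$. Hence
$$\limsup_{B\to\infty}B\operatorname{tr}(W\Sigma_N)\le\Psi(W).$$
Every limit point of $\Lambda_N/B$ lies in $\mathcal M$ and is positive definite by Step 1. By the last display, it minimizes $\operatorname{tr}(WM^{-1})$. This function of $M$ is strictly convex, so the minimizer $M_x$ is unique. Thus $\Lambda_N/B\to M_x$ almost surely, and the limit is deterministic.

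The martingale $S$ has conditionally Gaussian increments of bounded variance. Its predictable covariance at time $N$ is $\Lambda_N-\Lambda_0$. The martingale central limit theorem gives $S_N/\sqrt B\Rightarrow\mathcal N(0,M_x)$. Consequently, under $\mathbb P_x$,
$$\xi_B(x):=\Sigma_N^{-1/2}(\mu_N-x)\Rightarrow\mathcal N(0,I).$$

*Step 3 (from covariance to regret).* Given the data, let $F(u):=\mathbb E\,g(\mathcal N(\mu_N,u\Sigma_N))$. The conditional regret is $F(1)-F(0)$. Fix $\tau\in(0,1)$. Since $F$ is convex as a function of $\sqrt u$,
$$(1-\sqrt\tau)\,\big(F(1)-F(0)\big)\le F(1)-F(\tau).$$
Let $\Gamma(\xi):=\int_\tau^1\varphi_u(\xi)/\varphi_1(\xi)\,du$. This function is bounded and continuous, and its standard Gaussian mean is $1-\tau$. By (8) and (9),
$$(1-\sqrt\tau)\,B\,R_\eta(B)\le\frac w2\,\tilde{\mathbb E}\Big[B\operatorname{tr}\big(\Sigma_NH(z)\big)\,\Gamma\big(\xi_B(z)\big)\Big].$$
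The integrand is uniformly bounded by Step 1. By Step 2, the right side tends to
$$\frac{1-\tau}2\int\operatorname{tr}\big(H(x)M_x^{-1}\big)\,p\,d\lambda\le\frac12\int\Psi(H+\eta I)\,p\,d\lambda .$$
Since $\Psi(I)\le nc_0$ and $\Psi(H)\ge1/c_1$, inequality (6) gives
$$\Psi(H+\eta I)\le\big(1+\sqrt{\eta nc_0c_1}\big)^2\,\Psi(H).$$
Let $\tau\to0$ and apply Theorem 3. ∎

### B.6 Proof of Proposition 6

Write $\bar x=(x_1,x_2)$, so that $g(x)=\max\{\|\bar x\|,x_3\}$. The two blocks of coordinates remain independent under the posterior. Generate the successive responses to $e_3$ in advance, and put $J:=\lceil3\sqrt{\log T}\rceil$.

Let $\mathcal E$ be the event that $z_3\in[8,9]$ and the first $J$ responses to $e_3$ are all negative. Then $\mathbb P(\mathcal E)\ge e^{-CJ}$ for a constant $C$.

Condition on $z_3$ and on all responses to $e_3$. Then $\bar\mu_0,\dots,\bar\mu_T,\bar z$ is still a martingale. By Doob's inequality, it stays within distance $3$ of $(4,0)$ with probability at least $7/9$. Call this event $\mathcal E'$.

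Work on $\mathcal E\cap\mathcal E'$. As long as $e_3$ has been queried at most $J$ times, its posterior mean is at most zero, while $1\le\|\bar\mu_t\|\le7$. Suppose it has been queried exactly $J$ times at some $t<T$. We compare the one-step gains.

- Querying $e_3$ again moves its mean with standard deviation at most $1/J$. The gain is at most $\mathbb E(\varepsilon/J-1)_+\le e^{-J^2/2}\le T^{-4}$.
- Some query $m$ on the circle has $v_t(m)$ orthogonal to $\mu_t$. Since $I/T\preceq\Sigma_t\preceq I$, we have $\|v_t(m)\|^2\ge1/(2T^2)$. The gain is at least $\mathbb E(\|\bar\mu_t\|^2+\varepsilon^2/(2T^2))^{1/2}-\|\bar\mu_t\|\ge c/T^2$.

For large $T$, the knowledge gradient therefore never queries $e_3$ more than $J$ times. It recommends a point on the circle and loses at least $z_3-\|\bar z\|\ge1$. The loss is nonnegative on all other outcomes, so the regret is at least $\frac79e^{-CJ}$. ∎

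### B.7 Proof of Theorem 7

Statement 3 implies statement 1 by Proposition 1, and statement 1 clearly implies statement 2.

Assume statement 2. By Theorem 3, $C_{\rm st}=C_{\rm ad}$. Put
$$H':=D^{1/2}HD^{1/2},\qquad S:=\Big(\int H'\,p\,d\lambda\Big)^{1/2}.$$
For $\lambda$-almost every $x$, the range of $H'(x)$ lies in the range of $S$. Restrict all matrices to that subspace, on which $S$ is invertible. Cauchy–Schwarz gives
$$\big(\operatorname{tr}H'^{1/2}\big)^2\le\operatorname{tr}(H'S^{-1})\operatorname{tr}S,$$
with equality only if $H'^{1/2}$ is a multiple of $S$.

By (5), the two sides integrate against $p\lambda$ to $2C_{\rm ad}/\sigma^2$ and $2C_{\rm st}/\sigma^2$. So equality holds $\lambda$-almost everywhere. Since $\operatorname{tr}H=1$, the field $H$ is constant. Lemma 2 gives statement 3. ∎

### B.8 Proof of Theorem 8

A best static design exists by compactness. Extra queries never hurt, so we may assume that it uses all $T$ queries. Suppose that it is optimal among all policies.

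Let $M=\sum_tm_tm_t^\top$, and let $V$ be its range and $r$ its rank. The value of a static design depends only on $M$. From
$$\Sigma_0-\Sigma_T=\Sigma_0M\Sigma_T/\sigma^2=\Sigma_TM\Sigma_0/\sigma^2$$
we see that $\mu_T$ has support $\mu_0+E$, where $E:=\Sigma_0V=\Sigma_TV$.

*Step 1 (possible last queries).* With $M^+$ the pseudoinverse, let
$$\mathcal U:=\{m\in V:\|m\|=1,\ m^\top M^+m<1\}.$$
This set is relatively open in the unit sphere of $V$. It is nonempty because the top eigenvalue of $M$ is at least $T/r>1$.

For $m\in\mathcal U$, the matrix $M-mm^\top$ is positive semi-definite, with range $V$ and trace $T-1\ge r$. By realizability, some optimal static design ends with $m$. For that design, $\mu_{T-1}$ also has support $\mu_0+E$.

As $m'$ ranges over the sphere, $v_{T-1}(m')$ ranges over the ellipsoid
$$\{u:u^\top Au=1\},\qquad A:=\sigma^2\Lambda_{T-1}^2+\Lambda_{T-1}.$$
Put $v:=v_{T-1}(m)$. Optimality among adaptive policies implies
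$$\mathbb E\,g(x+u\varepsilon)\le\mathbb E\,g(x+v\varepsilon)\qquad\text{whenever }x\in\mu_0+E\text{ and }u^\top Au=1. \tag{16}$$
Otherwise, by continuity, changing the last query on a relatively open set of values of $\mu_{T-1}$ would increase the value.

From $\Lambda_T=\Lambda_{T-1}+mm^\top/\sigma^2$ and $\|m\|=1$, one checks that $v$ is parallel to $\Sigma_Tm$ and that $Av$ is parallel to $\Lambda_Tm$.

*Step 2 (rank at least two).* Restrict $g$ to $\mu_0+E$ and mollify it within that space. The result $\tilde g$ is smooth, convex and Lipschitz, with bounded second derivatives. It satisfies (16) for $u\in E$.

Let $m'\in V$ be orthogonal to $m$, and put $u':=\Sigma_Tm'$. Then $u'\in E$ and $u'^\top Av=0$, so $u'$ is tangent to the ellipsoid at $v$. The first-order condition in (16) and Gaussian integration by parts give
$$\mathbb E\,\partial_{u'}\partial_v\tilde g(x+v\varepsilon)=0\qquad\text{for all }x\in\mu_0+E .$$
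Gaussian convolution is injective on bounded functions, so $\partial_{u'}\partial_v\tilde g\equiv0$.

At each $x$, every $m\in\mathcal U$ is therefore an eigenvector of the symmetric form
$$(m_1,m_2)\mapsto D^2\tilde g(x)[\Sigma_Tm_1,\Sigma_Tm_2]$$
on $V$. A symmetric form with an open set of unit eigenvectors is a multiple of the identity. Hence $D^2\tilde g$ is a scalar function times a fixed positive definite form on $E$.

By Lemma 2, $\tilde g$ is quadratic. Being Lipschitz, it is affine. Letting the mollifier shrink, $g$ is affine on $\mu_0+E$, so the design earns only $g(\mu_0)$. But any spanning design earns strictly more, because $g$ is convex and not affine. This is a contradiction.

*Step 3 (rank one).* Now $E=\mathbb Rv$. Make a linear change of variables that turns the ellipsoid into the unit sphere. The reward keeps the form (1), and $\mathcal A$ is still not contained in a line. Write $\mu_0+E=\{\mu+sv:s\in\mathbb R\}$ with $\mu\perp v$, and put $\psi(s):=g(\mu+sv)$.

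We claim that $\psi''$ is supported at $0$. If $\mu=0$, this follows from the homogeneity of $g$. Otherwise, $g(\alpha\mu+sv)=\alpha\psi(s/\alpha)$ for $\alpha>0$. For almost every $s$, this function is differentiable at $(1,s)$, and its $\alpha$-derivative there is
$$\chi(s):=\psi(s)-s\psi'(s).$$
The function $\chi$ is bounded because $g$ is Lipschitz.

Differentiate (16) at $\theta=0$ along the curve $u=v\cos\theta+(\mu/\|\mu\|)\sin\theta$. Dominated convergence gives $\mathbb E[\varepsilon\,\chi(s+\varepsilon)]=0$ for every $s$. So the Gaussian smoothing of $\chi$ is constant, and $\chi$ is constant almost everywhere. Since $\chi'=-s\psi''$ as distributions, the claim follows.

Let $\Upsilon(t):=\mathbb E(\varepsilon-t)_+$. This function is positive and decreasing, and $\log\Upsilon(t)\sim-t^2/2$ as $t\to\infty$. At $x=\mu+sv$ with $s>0$, the claim gives
$$\mathbb E\,g(x+v\varepsilon)-g(x)=\psi''(\{0\})\,\Upsilon(s). \tag{17}$$

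Because $\psi$ is affine on $(0,\infty)$, a single $a\in\mathcal A$ attains the maximum in (1) at all these points $x$. Since $\mathcal A$ is not contained in a line, there is $a'\in\mathcal A$ such that $d:=a-a'$ is not a multiple of $v$. Take $u=d/\|d\|$. From $g(y)\ge a^\top y+(-d^\top y)_+$ we get
$$\mathbb E\,g(x+u\varepsilon)-g(x)\ge\|d\|\,\Upsilon\big(u^\top\mu+s\,u^\top v\big).$$
As $|u^\top v|<1$, this exceeds (17) for large $s$, which contradicts (16). ∎
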